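# Forward-backward equilibrium seeking under partial-decision information: exact limits in affine cocoercive games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far strong monotonicity can be relaxed in the stochastic forward-backward algorithms of Franci and Grammatico for generalized Nash equilibrium problems under partial-decision information. Let the pseudogradient $Mx+q$ be affine and cocoercive. We prove that the algorithms for network games admit a tuning that converges almost surely, for all local costs and normalized shared constraints, if and only if the blockwise product of $M$ with the effective resistances of the graph is symmetric on $\ker M$. All convex quadratic potential games pass this test. Among unweighted graphs, only stars and complete graphs let all affine cocoercive games pass. On every other unweighted graph, we also construct one nonlinear, strictly monotone, cocoercive game with Gaussian noise where convergence has probability zero, for every gain and almost all step sizes with a stable estimator. For affine cocoercive aggregative games, the algorithms that track the aggregate obey a different exact condition.

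## 1 Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents minimize coupled expected costs subject to shared constraints. When they observe each other's decisions, the preconditioned forward-backward (pFB) method of [3] converges whenever the pseudogradient is cocoercive, also with sampled gradients [2]. Under partial-decision information, the agents must estimate these decisions by communicating over a graph. Building on [4,5], Franci and Grammatico [1] give four pFB algorithms for this setting and prove almost sure (a.s.) convergence for strongly monotone games. They need this stronger assumption to make an extended operator restricted cocoercive. We ask whether the gap between [2] and [1] belongs to the proof or to the algorithms.

Strong monotonicity is still assumed in later fixed-step results with shared constraints [6,7], and relaxing it is left open in [6]. The relaxations we know concern other algorithms. Cocoercive aggregative games are solved in [8] with vanishing steps. Without shared constraints, [11] treats merely monotone games, and [10] works under a restricted monotonicity property of the extended operator. The general results of [9] need a monotone extended pseudogradient or an inverse Lipschitz property, and for cocoercive maps the latter amounts to strong monotonicity. We know of no necessary and sufficient condition for the algorithms of [1].

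Our contributions are the following.

- For affine cocoercive network games, we find the exact condition under which the guarantee of [1] survives (Theorem 1). It includes games whose forward operator is not restricted monotone for any gain.
- We list the weighted graphs on which the condition always holds: stars, and complete graphs with product weights (Theorem 2).
- On every other graph, one nonlinear cocoercive game with Gaussian noise defeats every gain and almost all step sizes with a stable estimator (Theorem 3).
- For affine cocoercive aggregative games, we find the exact condition for aggregate tracking (Theorem 4). On every graph, some game violates it although estimating all decisions succeeds (Theorem 5).

The mechanism is that the estimates lag behind the decisions. Along $\ker M$, this lag changes the effective inertia of the agents, while the multipliers act as springs. A symmetric inertia can be absorbed into a Lyapunov function. A nonsymmetric one can make the oscillations grow, like the circulatory forces of mechanics [15].

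**Paper organization.** Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 state the results for network and aggregative games. Section 6 proves three lemmas, which are applied in Sections 7 and 8.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $\mathbf 1_i$ for the $i$-th unit vector, and $\Delta a^k=a^{k+1}-a^k$. Matrices indexed by agents or edges act blockwise on stacked vectors, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For a block matrix $M$ and $T\in\mathbb R^{N\times N}$, the matrix $M\circ T$ has blocks $T_{ij}M_{ij}$. A matrix $H$ is *symmetric on* a subspace $K$ if $\langle Hx,y\rangle=\langle Hy,x\rangle$ for all $x,y\in K$. In the examples we identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$.

**Monotone operator theory.** A map $F$ is cocoercive if $\langle F(x)-F(y),x-y\rangle\ge\beta|F(x)-F(y)|^2$ for some $\beta>0$ and all $x,y$. For a cocoercive matrix $M$, the conditions $Mx=0$, $\langle Mx,x\rangle=0$ and $(M+M^\top)x=0$ are equivalent. Hence, for some $\eta>0$,
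$$K:=\ker M=\ker M^\top,\qquad \langle Mx,x\rangle\ge\eta|x_\perp|^2,\tag{1}$$
where $x=x_\parallel+x_\perp$ with $x_\parallel\in K$ and $x_\perp\in K^\perp$.

**Graph theory.** The graph $\mathcal G$ is undirected and connected, with $N\ge2$ nodes, weights $w_{ij}$, Laplacian $L$ and incidence matrix $V$, where $V^\top V=L$. The *effective resistances* $r_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}$ form a metric [12]. Their matrix $R$ determines the graph, since $L^\dagger=-\frac12\Pi R\Pi$. Deleting row and column $j$ from $L$ gives a positive definite matrix $L^{(j)}$, whose inverse has entries
$$G^{(j)}_{il}=(\mathbf 1_i-\mathbf 1_j)^\top L^\dagger(\mathbf 1_l-\mathbf 1_j)=\tfrac12(r_{ij}+r_{lj}-r_{il}).\tag{2}$$

## 3 Cocoercive equilibrium problems under partial-decision information

### 3.1 Problem setup

Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $\mathbb E[f_i(x,\xi_i)]+g_i(x_i)$ subject to $Ax=\sum_jA_jx_j\le b=\sum_jb_j$. The pseudogradient $F$ has blocks $F_i=\nabla_{x_i}\mathbb E[f_i]$ and is cocoercive throughout. When $F(x)=Mx+q$, the diagonal blocks $M_{ii}$ are Hessians, so we always assume that they are symmetric. Conversely, every such cocoercive $M$ comes from quadratic costs that are convex in each agent's own decision.

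**Assumption 1.** Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain $\Omega_i$. Some point in the relative interior of $\prod_i\Omega_i$ satisfies $Ax<b$. The constraint is scaled so that $\|A_i\|\le1$.

Under this assumption there is a *KKT pair* $(x^*,\lambda^*)$, that is, a solution of
$$0\in F(x^*)+\partial g(x^*)+A^\top\lambda^*,\qquad Ax^*-b\in \mathrm N_{\ge0}(\lambda^*),$$
where $g=\sum_ig_i$ and $\mathrm N_{\ge 0}$ is the normal cone of the nonnegative orthant. The point $x^*$ is a variational equilibrium (v-SGNE).

Each agent holds a copy $\lambda_i$ of the multiplier. With $\mathbf A=\operatorname{diag}(A_i)$ and $\mathbf b=\operatorname{col}(b_i)$, all algorithms use the dual update
$$\begin{aligned}z^{k+1}&=z^k-\nu B\lambda^k,\\ \lambda^{k+1}&=\operatorname{proj}_{\ge0}\big[\lambda^k+\delta\big(\mathbf A(2x^{k+1}-x^k)-\mathbf b+B^\top(2z^{k+1}-z^k)\big)\big].\end{aligned}\tag{3}$$
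Here $\nu$ and $\delta$ are diagonal matrices of positive step sizes, one per node or edge. The node-based version has $B=L$ and the edge-based version has $B=V$. All our results hold for both versions and for every deterministic initial condition.

### 3.2 Approximation scheme

The agents replace their partial gradients by sample averages. Let $\varepsilon^k$ be the resulting error at iteration $k$, and let $\mathcal F_k$ be the history before that batch is drawn. We use the two properties that the growing batches provide in [1].

**Assumption 2.** $\mathbb E[\varepsilon^k\mid\mathcal F_k]=0$ and $\sum_k\mathbb E|\varepsilon^k|^2<\infty$.

Our negative results use *Gaussian sampling*. This means that the uncertainty enters the costs as $\langle\xi_i,x_i\rangle$, with $\xi$ standard normal, and that the batch sizes form any deterministic sequence with summable reciprocals. The errors are then independent nondegenerate Gaussian vectors and satisfy Assumption 2.

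## 4 Forward-backward algorithms for network games

Agent $i$ keeps an estimate $\hat x_{i,j}$ of each $x_j$, with $\hat x_{i,i}=x_i$. We write $(L\hat x)_{i,j}=\sum_lw_{il}(\hat x_{i,j}-\hat x_{l,j})$.

**Algorithm 1** (Algorithms 1 and 2 of [1]). Update
$$\begin{aligned}x_i^{k+1}&=\operatorname{prox}_{\alpha_ig_i}\big[x_i^k-\alpha_i\big(F_i(\hat x_i^k)+\varepsilon_i^k+A_i^\top\lambda_i^k+c(L\hat x^k)_{i,i}\big)\big],\\ \hat x_{i,j}^{k+1}&=\hat x_{i,j}^k-\alpha_ic(L\hat x^k)_{i,j}\qquad(j\ne i),\end{aligned}$$
and then apply (3).

We follow the operator form analyzed in [1], from which its agent-wise listings differ in a few signs and factors. A *tuning* is a choice of the gain $c>0$ and of positive step sizes for which the estimator is stable, meaning that the recursion for the estimates has spectral radius below one when $x$ is frozen. This holds if $c\alpha_i\|L\|<2$ for all $i$.

### 4.1 Affine games

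**Theorem 1.** *Let $F(x)=Mx+q$ be cocoercive.*

*(i) Suppose that $M\circ R$ is symmetric on $\ker M$. Then there is $\bar c=\bar c(M,\mathcal G)$, and for each $c>\bar c$ there is $\bar\alpha=\bar\alpha(M,\mathcal G,c)>0$, with the following property. If all step sizes $\alpha,\nu,\delta$ lie in $(0,\bar\alpha)$ and Assumptions 1 and 2 hold, then in Algorithm 1 the pair $(x^k,\lambda^k)$ converges a.s. to $(x^*,\mathbf 1\otimes\lambda^*)$ for some KKT pair.*

*(ii) Otherwise, for every tuning there are $q,g,A,b$ satisfying Assumption 1, with a unique KKT pair, such that under Gaussian sampling this convergence has probability zero.*

The condition in (i) holds on every graph if $M=M^\top$, that is, for all convex quadratic potential games.

**Remark 1.** Part (i) lies outside the reach of restricted cocoercivity. Suppose that $M_{ij}^\top v_i\ne0$ for some $v\in K$ and $i\neq j$, as for $M=\Pi$. Starting from a solution, move all decisions and estimates by $v$, and then move $\hat x_{i,j}$ by $-tM_{ij}^\top v_i$. The inner product of this displacement with the change in the forward operator of [1] is $-t|M_{ij}^\top v_i|^2+O(ct^2)$. For every $c$, it is negative when $t>0$ is small.

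We call $\mathcal G$ *star-like* if there are numbers $\rho_i$ with $r_{ij}=\rho_i+\rho_j$ for all $i\ne j$. In Theorem 1(ii) the constraint depends on the tuning, whereas the game in the next result is fixed.

**Theorem 2.** *(i) The star-like graphs are exactly the weighted stars and the complete graphs with weights $w_{ij}=a_ia_j$. On them, every affine cocoercive game satisfies the condition of Theorem 1(i).*

*(ii) On any other graph, there is an affine cocoercive game with $\Omega_i=[-1,1]^2$, shared constraint $\sum_ix_i\le0$ and unique v-SGNE $0$, with the following property. For all $c,\alpha,\nu$ with a stable estimator, and every sufficiently small common dual step $\delta$, Algorithm 1 with Gaussian sampling satisfies $\mathbb P(x^k\to0)=0$.*

The two topologies simulated in [1], the complete graph and the cycle, thus fall on opposite sides when the weights are equal and $N\ge4$.

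### 4.2 A nonlinear game that defeats almost every tuning

**Theorem 3.** *Suppose that $\mathcal G$ is not star-like. There is a game with $\Omega_i=[-1,1]^2$, no shared constraint and unique equilibrium $0$, whose pseudogradient is $C^1$, strictly monotone and cocoercive on $\mathbb R^{2N}$, with the following property. For every $c>0$ there is a null set $\mathcal N_c$, meeting each ray from the origin in finitely many points, such that for every tuning with $(\alpha_1,\dots,\alpha_N)\notin\mathcal N_c$, Algorithm 1 with Gaussian sampling satisfies $\mathbb P(x^k\to0)=0$.*

In particular, for every gain, all sufficiently small common primal steps fail.

## 5 Stochastic aggregative games

An affine game is aggregative if all $n_i$ are equal and $M_{ij}=C_i/N$ for all $j\ne i$. Put $C=\operatorname{diag}(C_i)$. An agent that estimates the average decision by $u_i$ evaluates
$$F_i^a(x_i,u_i)=M_{ii}x_i+C_i(u_i-x_i/N)+q_i.$$

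**Algorithm 2** (Algorithms 3 and 4 of [1]). With $s^0=0$ and $u^k=x^k+s^k$, update
$$\begin{aligned}x_i^{k+1}&=\operatorname{prox}_{\alpha_ig_i}\big[x_i^k-\alpha_i\big(F_i^a(x_i^k,u_i^k)+\varepsilon_i^k+A_i^\top\lambda_i^k+c(Lu^k)_i\big)\big],\\ s^{k+1}&=s^k-\gamma Lu^k,\end{aligned}$$
and then apply (3).

The step $\gamma$ is common to all agents, so $s^k$ stays in the subspace $\sum_is_i=0$. A tuning now requires $0<\gamma\|L\|<2$.

**Theorem 4.** *Let $F(x)=Mx+q$ be cocoercive and aggregative. If $CL^\dagger$ is symmetric on $\ker M$, then for all $c>0$ and $0<\gamma<2/\|L\|$ there is $\bar\alpha=\bar\alpha(M,\mathcal G,c,\gamma)>0$ for which Algorithm 2 has the property in Theorem 1(i). Otherwise, the conclusion of Theorem 1(ii) holds for Algorithm 2.*

The condition holds, for instance, if all $C_i$ equal one symmetric matrix. In general, however, the communication saved by tracking only the aggregate can cost convergence.

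**Theorem 5.** *On every graph there is an affine cocoercive aggregative game with $\Omega_i=[-1,1]^4$, two shared constraints and unique v-SGNE $0$, with the following properties. Theorem 1(i) applies to it. For all $c,\gamma,\alpha,\nu$ with a stable estimator, and every sufficiently small common dual step $\delta$, Algorithm 2 with Gaussian sampling satisfies $\mathbb P(x^k\to0)=0$.*

## 6 Convergence analysis: three fundamental lemmas

Let $F(x)=Mx+q$. In Algorithm 1, let $s$ collect the estimates $\hat x_{i,j}$ with $i\ne j$. Both algorithms then have state $\omega=(x,s,z,\lambda)$ and an estimator
$$s^{k+1}=Ps^k+Dx^k,$$
where $P$ has spectral radius below one. We define the estimation error $e=s-(I-P)^{-1}Dx$ and a matrix $E$ as follows.

- In Algorithm 1, $e_{i,j}=\hat x_{i,j}-x_j$ and $(Ee)_i=\sum_{j\ne i}M_{ij}e_{i,j}$.
- In Algorithm 2, $e=s+\Pi x$ and $E=C+cL$.

At a fixed point of the noiseless iteration, $e=0$ and $B\lambda=0$. The primal inclusion and the sum of the dual inclusions then give the KKT conditions. Conversely, every KKT pair extends to a fixed point, because $\mathbf Ax^*-\mathbf b-\mathbf 1\otimes(Ax^*-b)/N$ has zero sum and hence equals $-B^\top z^*$ for some $z^*$.

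### 6.1 Convergence

We first recall the usual pFB estimate [3,4]. Measure all variables from a fixed point, and put $a=\mathbf Ax+B^\top z$ and
$$\|\omega\|_0^2=\sum_i\frac{|\hat x_i|^2}{\alpha_i}+\langle\nu^{-1}z,z\rangle+\langle\delta^{-1}\lambda,\lambda\rangle,\qquad\|\omega\|_\Phi^2=\|\omega\|_0^2-2\langle\lambda,a\rangle.$$
For Algorithm 2, replace $\hat x_i$ by $x_i$. If the steps are below a constant that depends only on $\mathcal G$, then $\|\omega\|_\Phi^2\ge\frac12\|\omega\|_0^2$.

Insert the updates in $\langle\Delta\omega^k,\omega^{k+1}\rangle_0$. The terms from $\partial g$ and $\mathrm N_{\ge0}$ are nonpositive by monotonicity. The coupling terms add up to $\langle\Delta\lambda^k,a^{k+1}\rangle+\langle\lambda^{k+1},\Delta a^k\rangle$, so they cancel in the $\Phi$-product. Since $\Delta\|\omega^k\|_\Phi^2=2\langle\Delta\omega^k,\omega^{k+1}\rangle_\Phi-\|\Delta\omega^k\|_\Phi^2$, we obtain
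$$\Delta\|\omega^k\|_\Phi^2\le-\tfrac12\|\Delta\omega^k\|_0^2-2\langle Mx^k+Ee^k+\varepsilon^k,x^{k+1}\rangle-2c\langle L\hat x^k,\hat x^{k+1}\rangle.\tag{4}$$
The last term is absent for Algorithm 2.

The difficulty is that nothing in (4) controls $x_\parallel$ in the term $\langle Ee^k,x^{k+1}\rangle$. The first lemma makes this contribution telescope.

**Lemma 1.** *Let $H$ be symmetric on $K$, $h\in(0,1]$ and $h\|H\|\le\kappa$. Suppose that sequences $p^k$ and $y^k\in K$ satisfy*
$$Ee^k=-\Delta p^k,\qquad|\Delta y^k|\le\kappa h(|e^k|+|\Delta x^k|),$$
$$h|p^k-Hy^k|+|E^\top(x^k-y^k)|\le\kappa(|e^k|+|x^k_\perp|).$$
*Put $Q^k=\langle p^k,y^k\rangle-\frac12\langle Hy^k,y^k\rangle$. Then, for some $\kappa_1>0$ depending only on $\kappa$, $M$ and $\|E\|$,*
$$\langle Mx^k+Ee^k,x^{k+1}\rangle\ge-\Delta Q^k-\kappa_1(|e^k|^2+|\Delta x^k|^2).$$

*Proof.* We omit the index $k$. We have $\langle Ee,y^{k+1}\rangle=-\Delta\langle p,y\rangle+\langle p,\Delta y\rangle$. Symmetry on $K$ gives $\langle Hy,\Delta y\rangle=\frac12\Delta\langle Hy,y\rangle-\frac12\langle H\Delta y,\Delta y\rangle$. Therefore
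$$\langle Ee,x^{k+1}\rangle=-\Delta Q-\tfrac12\langle H\Delta y,\Delta y\rangle+\langle p-Hy,\Delta y\rangle+\langle e,E^\top(x-y)\rangle+\langle Ee,\Delta x-\Delta y\rangle.$$
With $r=|e|+|\Delta x|$, each of the last four terms is bounded in modulus by a constant times $r(r+|x_\perp|)$. By (1), $\langle Mx,x^{k+1}\rangle\ge\eta|x_\perp|^2-\|M\|\,r|x_\perp|$. Young's inequality removes $|x_\perp|$. ∎

The second lemma is the standard stochastic quasi-Fejér argument [17,18].

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that a positive definite quadratic form $W$ and a number $\theta>0$ satisfy, for every fixed point $\omega^*$,*
$$W(\omega^{k+1}-\omega^*)\le W(\omega^k-\omega^*)-\theta|\Delta\omega^k|^2-2\langle\varepsilon^k,x^{k+1}-x^*\rangle.$$
*Then $\omega^k$ converges a.s. to a fixed point.*

*Proof.* The term $\langle\varepsilon^k,x^k-x^*\rangle$ has conditional mean zero, and $2|\langle\varepsilon^k,\Delta x^k\rangle|\le\frac\theta2|\Delta\omega^k|^2+\frac2\theta|\varepsilon^k|^2$. Taking expectations gives $\sum_k\mathbb E|\Delta\omega^k|^2<\infty$. By the Robbins–Siegmund lemma, $W(\omega^k-\omega^*)$ converges a.s. This holds simultaneously for a countable dense set of fixed points, and hence for all of them. Since $\Delta\omega^k\to0$ and $\varepsilon^k\to0$ a.s., any cluster point of the bounded sequence $\omega^k$ is a fixed point. Taking it as $\omega^*$ proves the claim. ∎

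### 6.2 Nonconvergence

When the proximal step is inactive, the primal update has the form
$$\alpha^{-1}\Delta x^k+Z_1x^k+Z_2s^k=-q-\mathbf A^\top\lambda^k-\varepsilon^k.\tag{5}$$
Along $x^k=(1+\tau)^kx$, with $s^k$ following at the same rate, the left side equals $Z(\tau)x^k$, where
$$Z(\tau)=\tau\alpha^{-1}+Z_1+Z_2\big((1+\tau)I-P\big)^{-1}D=M+\tau\Gamma+O(\tau^2).$$
The constant term is $M$ because $e=O(\tau)x$ along such a sequence. The matrix $\Gamma$ is the inertia mentioned in the introduction. Let $U=\operatorname{col}(U_i)$ have as columns an orthonormal basis of $K$, and put $\Gamma_K=U^\top\Gamma U$.

For $A$ such that $AU$ is invertible, consider the *test problem*
$$F(x)=Mx-A^\top\mathbf 1,\qquad b_i=0,\qquad g_i=\text{indicator of }[-1,1]^{n_i}.\tag{6}$$
Since $A$ is onto, Slater's condition holds. The only KKT pair is $(0,\mathbf 1)$. Indeed, any KKT pair satisfies $\langle Mx,x\rangle+\langle v,x\rangle-\mathbf 1^\top Ax=0$ with $v\in\partial g(x)$, and all three terms are nonnegative. Thus $x\in K$ and $Ax=0$, so $x=0$, and then $\lambda=\mathbf 1$.

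**Lemma 3.** *Fix all parameters except $\delta$, with a stable estimator, and use Gaussian sampling.*

*(a) If $\Gamma_K$ is not symmetric, then for every $\delta$ there is a test problem with $\|A_i\|\le1$ and $\mathbb P\big((x^k,\lambda^k)\to(0,\mathbf 1)\big)=0$.*

*(b) If $\Gamma_K$ has a nonreal eigenvalue and $A_iU_i=\rho I$ for all $i$ and some $\rho>0$, then for every sufficiently small common $\delta$ the test problem has $\mathbb P(x^k\to0)=0$.*

*Proof. Step 1: the characteristic equation.* Measure $\lambda$ from $\mathbf 1$. With both projections inactive, (5), the estimator and (3) form a linear recursion
$$\mathcal E\omega^{k+1}=\mathcal H\omega^k-\operatorname{col}(\varepsilon^k,0,0,0).\tag{7}$$
Put
$$\Xi(\tau)=\frac{\tau^2}{1+2\tau}\delta^{-1}+B^\top\nu B.$$
Let $\tau\ne0$ be small, with $\Xi(\tau)$ invertible. Then the $s$-block and the $(z,\lambda)$-block of $(1+\tau)\mathcal E-\mathcal H$ are invertible. Eliminating the latter gives $\lambda=\tau\Xi(\tau)^{-1}\mathbf Ax$. Hence $(1+\tau)\mathcal E-\mathcal H$ is singular if and only if
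$$Z(\tau)+\tau\mathbf A^\top\Xi(\tau)^{-1}\mathbf A\tag{8}$$
is singular.

*Step 2: a limit problem.* We let $A$ or $\delta$ depend on $t\downarrow0$ so that $\mathbf A^\top\Xi(t\sigma)^{-1}\mathbf A$ converges to some $Y(\sigma)$, locally uniformly on $\operatorname{Re}\sigma>0$. We show that $\det(\Gamma_K+U^\top Y(\sigma)U)$ has an isolated zero in this half-plane.

In case (b), take $\delta=t^2I$. Then $Y(\sigma)=\mathbf A^\top(\sigma^2I+B^\top\nu B)^{-1}\mathbf A$. Since $B\mathbf AU=0$, we get $U^\top YU=N\rho^2\sigma^{-2}I$. On the half-plane, $-\sigma^{-2}$ takes every value outside $[0,\infty)$, so the zero exists.

In case (a), we first find $\Sigma\succ0$ such that $\Sigma\Gamma_K$ has an eigenvalue outside $[0,\infty)$. If $\langle\Gamma_Kv,v\rangle<0$ for some $v$, put $X=v$. Otherwise, choose a plane on which the skew part of $\Gamma_K$ does not vanish, and a basis $X=[v_1,v_2]$ of it that diagonalizes the symmetric part:
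$$X^\top\Gamma_KX=\begin{bmatrix}a&\theta\\-\theta&a'\end{bmatrix},\qquad a,a'\ge0,\quad\theta\ne0.$$
Scaling $v_1$ and $v_2$ by reciprocal factors preserves $\theta$ and achieves $|a-a'|<2|\theta|$, which makes the eigenvalues nonreal. In either case $X^\top\Gamma_KX$, and hence $XX^\top\Gamma_K$, has an eigenvalue outside $[0,\infty)$. Adding a small positive multiple of $I$ to $XX^\top$ gives $\Sigma$.

Now take $A=t\Sigma^{-1/2}U^\top$ and put $\mu_\delta=\sum_i1/\delta_i$. Diagonalizing $\delta^{1/2}B^\top\nu B\delta^{1/2}$ shows that $t^2\Xi(t\sigma)^{-1}\to\mathbf 1\mathbf 1^\top/(\mu_\delta\sigma^2)$. Thus $U^\top YU=\Sigma^{-1}/(\mu_\delta\sigma^2)$, and the zero exists again.

*Step 3: an unstable mode.* Write (8) at $\tau=t\sigma$ in an orthonormal basis $[U,U_\perp]$, and divide its first block row by $\tau$. By (1), the result is
$$\begin{bmatrix}\Gamma_K+U^\top Y(\sigma)U+o(1)&O(1)\\O(t)&U_\perp^\top MU_\perp+O(t)\end{bmatrix},$$
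where $U_\perp^\top MU_\perp$ is invertible. By Hurwitz's theorem, for all small $t$ the determinant vanishes at some $\sigma$ near the zero from Step 2. Then $\zeta=1+t\sigma$ has $|\zeta|>1$, and $\zeta\mathcal E-\mathcal H$ is singular.

*Step 4: the noise excites this mode.* Let $\pi\ne0$ be a left null vector of $\zeta\mathcal E-\mathcal H$. Its $x$-component $\pi_x$ is nonzero, because the $s$-block and the $(z,\lambda)$-block are invertible and not coupled to each other. Under (7), the scalar $m^k=\pi^*\mathcal E\omega^k$ obeys $m^{k+1}=\zeta m^k-\pi_x^*\varepsilon^k$.

If $(x^k,\lambda^k)$ converges to the KKT pair, both projections are inactive from some time $k_0$ on. Moreover $s^k\to0$ and $z^k=O(k)$, so $m^k=O(k)$. This forces
$$m^{k_0}=\sum_{k\ge k_0}\zeta^{k_0-k-1}\pi_x^*\varepsilon^k.$$
For fixed $k_0$, the right side has no atoms and is independent of the left side. So the equality has probability zero, and so has the union over $k_0$. This proves (a).

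In (b), if $x^k\to0$, then $s^k\to0$ and (5) holds eventually. As $\varepsilon^k\to0$ a.s. and each $A_i^\top$ is injective, the multipliers converge to $\mathbf 1$ as well. We have just shown that this has probability zero. ∎

## 7 Convergence analysis for network games

### 7.1 Proof of Theorem 1

*The lag of the estimates.* For $l\ne j$ we have $\Delta\hat x^k_{l,j}=-c\alpha_l(L^{(j)}e^k_{\cdot,j})_l$. Inverting $L^{(j)}$ gives $Ee^k=-\Delta p^k$, where
$$p_i=\sum_{j\ne i}M_{ij}\sum_{l\ne j}\frac{G^{(j)}_{il}}{c\alpha_l}\hat x_{l,j}.$$
When $e=0$, this equals $Hx$ with $H=M\circ T$, where by (2)
$$T_{ij}=\sum_{l}\frac{r_{ij}+r_{lj}-r_{il}}{2c\alpha_l}=\frac{\mu r_{ij}+d_j-d_i}{2c},\qquad\mu=\sum_l\frac1{\alpha_l},\quad d_i=\sum_l\frac{r_{il}}{\alpha_l}.$$
This is the hitting-time formula of [14] for the random walk generated by the estimator. By (1), the terms with $d_j-d_i$ vanish on $K\times K$, so
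$$\langle Hx,y\rangle=\frac\mu{2c}\langle(M\circ R)x,y\rangle\qquad(x,y\in K).\tag{9}$$

*Part (ii).* Since $\mathbf 1^\top L=0$,
$$\alpha_j^{-1}\Delta x_j+c(L\hat x)_{j,j}=\sum_l\alpha_l^{-1}\Delta\hat x_{l,j}.$$
Along $x^k=(1+\tau)^kx$, this is $\tau\mu x_j+O(\tau^2)$ at $k=0$, while $Ee=-\tau Hx+O(\tau^2)$. Therefore
$$\Gamma=\mu I-H.\tag{10}$$
By (9), $\Gamma_K$ is not symmetric, and Lemma 3(a) applies.

*Part (i).* Measure all variables from a fixed point. Number the agents so that $\alpha_1$ is the smallest step, and put $h=c\alpha_1$. Choose a linear map $\Theta$ with values in $K$ such that $(\Theta v_{-1})_{-1}=v_{-1}$ for all $v\in K$, where $v_{-1}$ omits the first block. Define
$$y=\Theta\hat x_{1,-1}.$$
Thus $y$ is built from the estimates of the slowest agent. There are finitely many choices for that agent, so the constants below depend only on $M$ and $\mathcal G$.

The definitions give $h\|H\|=O(1)$, $h|p-Hx|=O(|e|)$ and $|\Delta y|=O(h|e|)$. Moreover,
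$$x-y=v+O(|x_\perp|+|e|),\qquad v=x_\parallel-\Theta(x_\parallel)_{-1}.$$
The vector $v$ lies in $K$ and vanishes outside its first block. By (1), $M_{j1}v_1=0$ and $M_{1j}^\top v_1=0$ for all $j$, so $Hv=0$ and $E^\top v=0$. Together with (9), this verifies the hypotheses of Lemma 1 whenever $h\le1$.

Next, $|p|=O\big(\|\omega\|_0/(c\sqrt{\alpha_1})\big)$ and $|y|=O(\sqrt{\alpha_1}\|\omega\|_0)$. So $Q$ is a quadratic form in $\omega$ with $|Q|\le\kappa_2\|\omega\|_0^2/c$ for a constant $\kappa_2$. With $\ell=\min_j\lambda_{\min}(L^{(j)})$, we also have
$$2\langle L\hat x^k,\hat x^{k+1}\rangle\ge\langle L\hat x^k,\hat x^k\rangle-\langle L\Delta\hat x^k,\Delta\hat x^k\rangle\ge\ell|e^k|^2-\|L\|\,|\Delta\hat x^k|^2.$$

Take $c>\bar c=\max\{2\kappa_1/\ell,\,8\kappa_2\}$. Take $\bar\alpha$ small enough that (4) holds and
$$c\bar\alpha\le1,\qquad 4c\bar\alpha\|L\|\le1,\qquad 16\kappa_1\bar\alpha\le1.$$
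Then $W=\|\cdot\|_\Phi^2-2Q\ge\frac14\|\cdot\|_0^2$, and (4) with Lemma 1 gives
$$\Delta W(\omega^k)\le-\tfrac18\|\Delta\omega^k\|_0^2-2\langle\varepsilon^k,x^{k+1}\rangle.$$
The form $W$ does not depend on the fixed point, so Lemma 2 applies. ∎

### 7.2 Proof of Theorem 2

*Part (i).* The characterization is trivial for $N=2$. Let $N\ge3$ and $r_{ij}=\rho_i+\rho_j$. The triangle inequality gives $\rho_i\ge0$, and at most one $\rho_i$ vanishes. If $\rho_l=0$, then $R$ is the resistance matrix of the star with center $l$ and weights $1/\rho_i$. Otherwise, by the star-mesh transformation [13], it is that of the complete graph with
$$w_{ij}=\Big(\rho_i\rho_j\sum_l\rho_l^{-1}\Big)^{-1}.$$
Since $R$ determines the graph, $\mathcal G$ is one of these. Conversely, every weighted star arises in the first way, and the weights $a_ia_j$ arise from $1/\rho_i=a_i\sum_la_l$.

On such a graph, with $\rho=\operatorname{diag}(\rho_i)$,
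$$M\circ R=\rho M+M\rho-2\operatorname{diag}(\rho_iM_{ii}).$$
The first two terms vanish on $K\times K$, and the third is symmetric.

*Part (ii).* Suppose that $r_{ij}+r_{lm}=r_{il}+r_{jm}$ for all distinct $i,j,l,m$. Then $\rho_i=\frac12(r_{ij}+r_{il}-r_{jl})$ does not depend on the choice of distinct $j,l\ne i$, and $r_{ij}=\rho_i+\rho_j$. As $\mathcal G$ is not star-like, we can therefore label four agents so that
$$\chi=r_{12}+r_{34}-r_{13}-r_{24}>0.$$
Let $x_i\in\mathbb C$ and
$$M=\Pi+\mathbf iS,\qquad S=(\mathbf 1_1-\mathbf 1_4)(\mathbf 1_2-\mathbf 1_3)^\top+(\mathbf 1_2-\mathbf 1_3)(\mathbf 1_1-\mathbf 1_4)^\top.\tag{11}$$
The matrix $S$ is real symmetric, with zero diagonal, $S\mathbf 1=0$ and $\|S\|=2$. Hence the diagonal of $M$ is real, $\langle Mx,x\rangle=|\Pi x|^2$ and $|Mx|\le3|\Pi x|$. So $M$ defines a cocoercive game with $K=\mathbb C\mathbf 1$.

Since $\mathbf 1^\top(S\circ R)\mathbf 1=2\chi$, equations (9) and (10) show that $\vartheta=\mathbf 1^\top\Gamma\mathbf 1$ satisfies
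$$\operatorname{Im}\vartheta=-\mu\chi/c<0.\tag{12}$$
The real $2\times2$ matrix $\Gamma_K$ is multiplication by $\vartheta/N$, so its eigenvalues are nonreal. Lemma 3(b) applies to (6) with $A_i=I_2$. ∎

### 7.3 Proof of Theorem 3

We replace the oscillation caused by the multipliers with a rotation that becomes arbitrarily slow near the equilibrium.

*The game.* Put $\varphi(r)=1/\log(3+1/r)$ with $\varphi(0)=0$, and define $\psi:\mathbb C\to\mathbb C$ by
$$\psi(o)=\big(\mathbf i\varphi(|o|)+2\varphi(|o|)^2\big)o.$$
We have $0\le\varphi<1$ and $0\le r\varphi'(r)\le\varphi^2$. Let $J$ be multiplication by $\mathbf i$, $r=|o|$ and $n=o/r$. The real Jacobian is
$$\psi'(o)=\varphi J+2\varphi^2I+r\varphi'(r)(J+4\varphi I)nn^\top.$$
Thus $\psi$ is $C^1$ with $\psi'(0)=0$, and
$$\|\psi'-\varphi J\|\le7\varphi^2,\qquad\langle\psi'v,v\rangle\ge\varphi^2|v|^2\ge|\psi'v|^2/64.\tag{13}$$
Integration along segments shows that $\psi$ is strictly monotone and $\frac1{64}$-cocoercive.

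With $M$ from (11) and $\theta=1/128$, add $\theta\langle x_1,\psi(x_2)\rangle$ to the cost of agent 1. The pseudogradient becomes
$$F(x)=Mx+\theta\,\mathbf 1_1\psi(x_2).$$
Let $v=x-x'$ and $\tilde\psi=\psi(x_2)-\psi(x_2')$. Since $|v_1-v_2|\le\sqrt2|\Pi v|$,
$$\langle F(x)-F(x'),v\rangle\ge|\Pi v|^2+2\theta^2|\tilde\psi|^2-\sqrt2\,\theta|\tilde\psi||\Pi v|\ge\tfrac12|\Pi v|^2+\theta^2|\tilde\psi|^2.$$
The right side is positive for $v\ne0$ and at least $|F(x)-F(x')|^2/19$. So $F$ is strictly monotone and cocoercive, and $0$ is the only equilibrium.

*The linear part.* While the projection is inactive, Algorithm 1 reads
$$\hat x^{k+1}=\mathcal T\hat x^k-\mathcal B\big(\theta\,\mathbf 1_1\psi(\hat x^k_{1,2})+\varepsilon^k\big).\tag{14}$$
Here $\mathcal T$ is complex-linear on $\mathbb C^{N\times N}$, and $\mathcal Bf$ has diagonal entries $\alpha_if_i$ and zeros elsewhere. View $Z(\tau)$ as a complex $N\times N$ matrix. Then
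$$\det((1+\tau)I-\mathcal T)=\det((1+\tau)I-P)\,\det(\alpha Z(\tau)).$$
Since $\vartheta\ne0$, the decomposition $K\oplus K^\perp$ shows that $\det Z$ has a simple zero at $0$ and that $Z(\tau)^{-1}=\mathbf 1\mathbf 1^\top/(\tau\vartheta)+O(1)$.

So $1$ is a simple eigenvalue of $\mathcal T$, whose eigenvector is the array $\hat{\mathbf 1}$ of ones. Write $v_c\hat{\mathbf 1}$ for the spectral projection of $v$ onto it. The diagonal of $((1+\tau)I-\mathcal T)^{-1}\mathcal Bf$ is $Z(\tau)^{-1}f$. Taking residues at $\tau=0$ gives
$$(\mathcal Bf)_c=\mathbf 1^\top f/\vartheta.\tag{15}$$

Let $\mathcal N_c$ be the set of $\alpha$ for which $\mathcal T$ has another eigenvalue of modulus one. Along a ray $\alpha=t\alpha^0$, the eigenvalues are $1-t\sigma_j$ with fixed $\sigma_j$. For $\sigma_j\ne0$, the modulus is one for at most one $t>0$. Hence the Borel set $\mathcal N_c$ meets each ray in finitely many points and is null.

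For $\alpha\notin\mathcal N_c$, decompose $v=v_c\hat{\mathbf 1}+v_s+v_u$ into spectral components. Choose norms in which $\mathcal T$ strictly contracts $v_s$ and strictly expands $v_u$. Put $|v_h|^2=|v_s|^2+|v_u|^2$, $|v|^2=|v_c|^2+|v_h|^2$ and
$$\Psi(v)=|v_c|^2+|v_u|^2-|v_s|^2.$$

*An invariant cone.* We use $\Psi$ as a Chetaev function for differences of trajectories. Consider two states in a small ball around $0$, on which $\varphi(|\hat x_{1,2}|)\le\varphi_*$ and $x$ is interior to the box. Let $v$ be their difference, and $v^+$ the difference after one step of (14) with the same noise. Let $\bar\varphi\le\varphi_*$ be the mean of $\varphi(|\hat x_{1,2}|)$ on the segment between them. By (13), the values of $\psi$ differ by
$$\tilde\psi=\mathbf i\bar\varphi v_c+O\big(\bar\varphi|v_h|+\bar\varphi\varphi_*|v|\big).$$
By (15), $v_c^+=v_c-\theta\tilde\psi/\vartheta$. By (12), $\operatorname{Re}(-\mathbf i/\vartheta)>0$. Hence, for constants $a,a'>0$ independent of the ball,
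$$\Psi(v^+)-\Psi(v)\ge a\big(|v_h|^2+\bar\varphi|v_c|^2\big)-a'\bar\varphi|v|\big(|v_h|+\varphi_*|v|\big).$$
By Young's inequality, the right side is at least $\bar\varphi|v|^2(a/2-O(\varphi_*))$. We fix the ball so small that this is nonnegative.

*Escape.* It remains to show that the noise avoids the convergent trajectories, in the spirit of [16]. Fix a time $k_0$ and the errors $(\varepsilon^k)_{k\ge k_0}$. Let $\mathcal W$ be the Borel set of states at time $k_0$ whose trajectory under (14) stays in the ball and tends to $0$. As $\Psi$ is nondecreasing along differences, any two points of $\mathcal W$ have a difference with $\Psi\le0$. So $\mathcal W$ meets every line parallel to $\hat{\mathbf 1}$ at most once.

Let $d$ be the size of $P$, let $k_0>d$, and condition also on $\mathcal F_{k_0-d-1}$. The vector $X=(x^{k_0-d},\dots,x^{k_0})$ has a density on the interior of the product of the boxes, because each step projects a nondegenerate Gaussian vector. The state at time $k_0$ is the affine function
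$$\Big(x^{k_0},\;P^ds^{k_0-d}+\sum_{j=0}^{d-1}P^jDx^{k_0-1-j}\Big)$$
of $X$. By the Cayley–Hamilton theorem, the linear part maps some $X_0$ to $(\mathbf 1,(I-P)^{-1}D\mathbf 1)=\hat{\mathbf 1}$. The preimage of $\mathcal W$ meets each line parallel to $X_0$ at most once, so it is null by Fubini's theorem. Thus the event that $X$ is interior and $\hat x^{k_0}\in\mathcal W$ has probability zero.

If $x^k\to0$, then $\hat x^k\to0$ by stability of the estimator, so this event occurs for some $k_0$. A countable union completes the proof. ∎

## 8 Convergence analysis for aggregative games

### 8.1 Proof of Theorem 4

The error $e$ has zero sum and $\Delta s^k=-\gamma Le^k$. Hence $Ee^k=-\Delta p^k$, where
$$p=\frac1\gamma EL^\dagger s=Hx+\frac1\gamma EL^\dagger e,\qquad H=-\frac1\gamma(CL^\dagger+c\Pi).$$
As in Section 7.1, it follows that
$$\Gamma=\alpha^{-1}-H=\alpha^{-1}+\frac1\gamma(CL^\dagger+c\Pi).\tag{16}$$
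If $CL^\dagger$ is not symmetric on $K$, then $\Gamma_K$ is not symmetric and Lemma 3(a) applies.

Otherwise, measure all variables from a fixed point. Lemma 1 applies with $y=x_\parallel$ and $h=1$, and $|Q|\le\kappa_2(|x|^2+|e|^2)$. The constants now depend on $M,\mathcal G,c,\gamma$, but not on $\alpha,\nu,\delta$. Let $\varrho<1$ be the norm of $I-\gamma L$ on the zero-sum subspace. From $e^{k+1}=(I-\gamma L)e^k+\Pi\Delta x^k$ we get
$$|e^{k+1}|^2\le\varrho|e^k|^2+|\Delta x^k|^2/(1-\varrho).$$
Choose $\kappa_3>2\kappa_2$ with $\kappa_3(1-\varrho)\ge2\kappa_1+1$, and put $W=\|\cdot\|_\Phi^2-2Q+\kappa_3|e|^2$. For small $\bar\alpha$, the form $W$ is positive definite in $(x,s,z,\lambda)$, and (4) gives
$$\Delta W(\omega^k)\le-\tfrac14\|\Delta\omega^k\|_0^2-|e^k|^2-2\langle\varepsilon^k,x^{k+1}\rangle.$$
Since $|\Delta s^k|\le2|e^k|$, Lemma 2 applies. ∎

### 8.2 Proof of Theorem 5

Write $x_i=(a_i,v_i)\in\mathbb C^2$. Let $M_0$ be the Hessian of
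$$\tfrac12|\Pi v|^2+\tfrac12|a_1-v_1|^2+\tfrac12\sum_{j\ge2}|a_j|^2.$$
Its kernel is $K=\mathbb Cx^\circ$, where $x^\circ$ has $a=\mathbf 1_1$ and $v=\mathbf 1$. Define $M_1$ by
$$(M_1x)_1=\Big(-\mathbf i\sum_{l\ne1}a_l,\;0\Big),\qquad(M_1x)_j=\Big(\mathbf i\sum_{l\ne j}a_l-\mathbf iv_j,\;\mathbf ia_j\Big)\quad(j\ge2).$$
The diagonal blocks of $M_1$ are Hermitian, hence symmetric as real matrices. Also $M_1x^\circ=0$ and $(x^\circ)^*M_1=0$. For small $\theta>0$, the matrix $M=M_0+\theta M_1$ is therefore cocoercive with kernel $K$. It is aggregative, with
$$C_1=\operatorname{diag}(-\mathbf i\theta N,-1),\qquad C_j=\operatorname{diag}(\mathbf i\theta N,-1)\quad(j\ge2).$$

A complex matrix $X$ is symmetric on $K$ exactly when $(x^\circ)^*Xx^\circ$ is real. Only agent 1 has a nonzero $a$-coordinate in $x^\circ$, so
$$(x^\circ)^*(M\circ R)x^\circ=-\frac1N\sum_{i\ne j}r_{ij},\qquad(x^\circ)^*CL^\dagger x^\circ=-\mathbf i\theta NL^\dagger_{11}.$$
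The first number is real, so Theorem 1(i) applies. The second is not, since $L^\dagger_{11}>0$. By (16), the matrix $\Gamma_K$ of Algorithm 2 is multiplication by a nonreal number. Lemma 3(b) applies to (6) with $A_ix_i=v_i$. ∎

## 9 Conclusion

For affine cocoercive games, the convergence guarantee of the pFB algorithms of [1] is decided by one symmetry condition on the kernel of the pseudogradient. The condition depends on the graph and on what the agents estimate, and it is the same for node-based and edge-based dual consensus. Strong monotonicity can thus be dropped for convex quadratic potential network games, but it cannot be replaced by cocoercivity in general. These results concern the algorithms of [1] and do not exclude other fixed-step methods. Nonquadratic potential games, and nonlinear cocoercive network games on star-like graphs, are not settled here.

## References

[1] B. Franci, S. Grammatico. Stochastic generalized Nash equilibrium seeking under partial-decision information. arXiv:2011.05357, 2020.

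[2] B. Franci, S. Grammatico. A distributed forward-backward algorithm for stochastic generalized Nash equilibrium seeking. *IEEE Trans. Automat. Control* 66, 2021.

[3] P. Yi, L. Pavel. An operator splitting approach for distributed generalized Nash equilibria computation. *Automatica* 102, 2019.

[4] L. Pavel. Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach. arXiv:1808.04465, 2018.

[5] D. Gadjov, L. Pavel. Single-timescale distributed GNE seeking for aggregative games over networks via forward-backward operator splitting. arXiv:1908.00107, 2019.

[6] M. Bianchi, G. Belgioioso, S. Grammatico. Fast generalized Nash equilibrium seeking under partial-decision information. arXiv:2003.09335, 2020.

[7] W. Li, L. Pavel, P. J. Antsaklis, H. Lin. On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking. arXiv:2611.34757, 2026.

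[8] G. Belgioioso, A. Nedić, S. Grammatico. Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks. arXiv:1907.00191, 2019.

[9] D. Gadjov, L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

[10] M. Bianchi, S. Grammatico. Nash equilibrium seeking under partial decision information: monotonicity, smoothness and proximal-point algorithms. *IEEE Conf. Decision and Control*, 2022.

[11] T. Tatarenko, A. Nedić. Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703, 2025.

[12] D. J. Klein, M. Randić. Resistance distance. *J. Math. Chem.* 12, 1993.

[13] F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I* 60, 2013.

[14] P. Tetali. Random walks and the effective resistance of networks. *J. Theoret. Probab.* 4, 1991.

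[15] D. R. Merkin. *Introduction to the Theory of Stability*. Springer, 1997.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[17] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[18] P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* 25, 2015.
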